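# A Short Proof of the Sobolev Norm Equivalence on a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Le, Nguyen, Hino and Fukumizu (2025a) obtain a computable version of the Sobolev integral probability metric (IPM) on a graph by exchanging the Sobolev norm of a critic function for a weighted $L^p$-norm of its derivative. Their key theorem says that these two norms are equivalent. We derive it from the *triangle inequality*: a critic is a superposition of indicator functions of subgraphs, and the weight records the norms of those indicators. The proof takes a few lines, keeps their upper constant, and improves their lower constant to the *best possible* one in terms of the total mass. The same superposition gives the closed form of the regularized IPM. We also correct two points in the accompanying statements, concerning atoms and the conjugate exponent.

## 1. Introduction

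Documents, point clouds and persistence diagrams can all be encoded as probability measures, so many learning tasks need a distance between measures. An integral probability metric (Müller, 1997) supplies one by maximizing a difference of expectations over a class of critic functions. When this class is the unit ball of a Sobolev space, the distance is called the Sobolev IPM.

For measures on a rooted graph, Le et al. (2025a, Theorem 3.2) prove that the Sobolev norm of a critic $f$ is equivalent to a weighted $L^p$-norm of $f'$. Their construction rests on this theorem: the weighted norm defines a regularized IPM with a closed form, and the theorem makes it comparable to the Sobolev IPM.

In this work, we give a shorter proof. Let $\Lambda(y)$ be the part of the graph beyond the point $y$, as seen from the root. A critic vanishing at the root is the integral of the functions $f'(y)\mathbf 1_{\Lambda(y)}$. Its norm is therefore at most the integral of their norms, and the norm of an indicator is explicit.

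**Contribution.** The results are the following.

- We prove the norm equivalence for all $1\le p<\infty$ and every finite reference measure. The argument has one displayed estimate and improves the lower constant.
- We read off the closed form and its discrete version from the same superposition, and determine what changes when the reference measure has atoms.
- We compare the two IPMs directly, with better constants, and include the endpoint $p=1$.

**Organization.** Notation is fixed in §2. The main theorem and the closed form are stated in §3, and the two IPMs are compared in §4. Earlier work is discussed in §5, and §6 concludes. All proofs are in the Appendices, with the main one in §A.1.

## 2. Preliminaries

This section recalls the setting of Le et al. (2022; 2025a) and two textbook inequalities.

**Graph.** Let $\mathbb G=(V,E)$ be a finite connected graph in $\mathbb R^n$. Its edges are line segments that meet only at common endpoints, and each edge $e$ has a length $w_e>0$. Points on edges count as points of $\mathbb G$. We fix a root $z_0\in V$ from which each $x\in\mathbb G$ is reached by a unique shortest path $[z_0,x]$, and set
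$$
\Lambda(y):=\{x\in\mathbb G: y\in[z_0,x]\},\qquad \gamma_e:=\{x\in\mathbb G: e\subseteq[z_0,x]\}.
$$
The function $(x,y)\mapsto\mathbf 1_{\Lambda(y)}(x)$ is Borel (Appendix §B).

**Measures and functions on graph.** Let $\lambda$ be a nonnegative Borel measure on $\mathbb G$, and write
$$
\ell:=\lambda(\mathbb G),\qquad m(y):=\lambda(\Lambda(y)).
$$
We take $0<\ell<\infty$. Finiteness is implicit in Le et al. (2025a), whose weight equals $1+\ell$ at the root, and the case $\ell=0$ is trivial. The norms of $L^p(\mathbb G,\lambda)$ and $L^p(\mathbb G,w\lambda)$, for a positive weight $w$, are written $\|\cdot\|_{L^p}$ and $\|\cdot\|_{L^p_w}$. The exponent conjugate to $p$ is $p'$. Throughout, $\mu$ and $\nu$ are Borel probability measures on $\mathbb G$.

**Two inequalities.** Let $1\le p<\infty$. If $u_y(x)$ is jointly Borel and integrable in $y$, the triangle inequality for integrals (Minkowski's inequality) reads
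$$
\Big\|\int_{\mathbb G}u_y\,\lambda(\mathrm dy)\Big\|_{L^p}\le\int_{\mathbb G}\|u_y\|_{L^p}\,\lambda(\mathrm dy).\tag{1}
$$
For Borel $g\ge0$, Hölder's inequality against the constant $1$ reads
$$
\int_{\mathbb G}g\,\mathrm d\lambda\le\Big(\ell^{\,p-1}\int_{\mathbb G}g^p\,\mathrm d\lambda\Big)^{1/p}.\tag{2}
$$
Both hold on any finite measure space (Folland, 1999, 6.19 and 6.2).

## 3. Regularized Sobolev IPM

We state the norm equivalence first, and then the formulas for the regularized metric. Theorems 3.2, 3.4 and 3.5 carry the same numbers as their counterparts in Le et al. (2025a).

### 3.1. Sobolev IPM

**Definition 3.1** (Graph-based Sobolev space; Le et al., 2022; 2025a). For $1\le p\le\infty$, the space $W_0^{1,p}(\mathbb G,\lambda)$ consists of the continuous functions $f$ with $f(z_0)=0$ such that, for some $h\in L^p(\mathbb G,\lambda)$,
$$
f(x)=\int_{[z_0,x]}h\,\mathrm d\lambda\qquad\text{for all }x\in\mathbb G.
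$$
The function $h$, which is determined $\lambda$-a.e., is written $f'$.

Since $y\in[z_0,x]$ means $x\in\Lambda(y)$, the defining identity says that, at every point of $\mathbb G$,
$$
f=\int_{\mathbb G}f'(y)\,\mathbf 1_{\Lambda(y)}\;\lambda(\mathrm dy).\tag{3}
$$

**Sobolev norm and Sobolev IPM.** Put $\|f\|_{W^{1,p}}:=(\|f\|_{L^p}^p+\|f'\|_{L^p}^p)^{1/p}$ for $p<\infty$, and $\|f\|_{W^{1,\infty}}:=\|f\|_{L^\infty}+\|f'\|_{L^\infty}$. The Sobolev IPM is
$$
\mathcal S_p(\mu,\nu):=\sup\Big\{\Big|\int_{\mathbb G}f\,\mathrm d(\mu-\nu)\Big|: f\in W_0^{1,p'}(\mathbb G,\lambda),\ \|f\|_{W^{1,p'}}\le1\Big\}.
$$

**Weight function.** The weight and the constants of Le et al. (2025a) are
$$
\hat w:=1+m,\qquad c_1(p):=\Big[\frac{\min(1,\ell^{\,p-1})}{1+\ell^{\,p}}\Big]^{1/p},\qquad c_2(p):=\max(1,\ell^{\,p-1})^{1/p}.
$$

**Theorem 3.2** (Equivalence). *Let $1\le p<\infty$. Every $f\in W_0^{1,p}(\mathbb G,\lambda)$ satisfies*
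$$
c_1(p)\,\|f'\|_{L^p_{\hat w}}\le(1+\ell)^{-1/p}\,\|f'\|_{L^p_{\hat w}}\le\|f\|_{W^{1,p}}\le c_2(p)\,\|f'\|_{L^p_{\hat w}}.\tag{4}
$$

See Appendix §A.1 for the proof, which takes the $L^p$-norm of (3).

Deleting the second term of (4) leaves exactly the original theorem. The constant $(1+\ell)^{-1/p}$ is strictly larger than $c_1(p)$ when $p>1$ and $\ell\ne1$. No larger constant depending only on $p$ and $\ell$ is valid (Appendix §C).

### 3.2. Regularization and Closed Form

**Definition 3.3** (Regularized Sobolev IPM; Le et al., 2025a). For $1\le p\le\infty$, set
$$
\hat{\mathcal S}_p(\mu,\nu):=\sup\Big\{\Big|\int_{\mathbb G}f\,\mathrm d(\mu-\nu)\Big|: f\in W_0^{1,p'}(\mathbb G,\lambda),\ \|f'\|_{L^{p'}_{\hat w}}\le1\Big\}.
$$

Integrating (3) against $\mu-\nu$ leads to the value of this supremum.

**Theorem 3.4** (Closed form). *Let $1\le p<\infty$, and let $A:=\{x:\lambda(\{x\})>0\}$ be the set of atoms of $\lambda$. Then*
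$$
\hat{\mathcal S}_p(\mu,\nu)^p=\int_{\mathbb G\setminus A}\hat w(y)^{1-p}\,|\mu(\Lambda(y))-\nu(\Lambda(y))|^p\,\lambda(\mathrm dy).\tag{5}
$$
*If continuity is omitted from Definition 3.1, then (5) holds with the integral taken over all of $\mathbb G$.*

See Appendix §A.2 for the proof.

The original formula integrates over $\mathbb G$. It is thus valid for atomless $\lambda$, and for every $\lambda$ if critics may jump. For continuous critics, the atoms must be removed. Indeed, on $\mathbb G=[0,1]$ with $z_0=0$ and $\lambda=\delta_1$, the only critic is $0$, while the integral over $\mathbb G$ equals $2^{1-p}$ for $\mu=\delta_1$ and $\nu=\delta_0$.

**Theorem 3.5** (Discrete case). *Let $1\le p<\infty$. If $\lambda$ is the length measure and $\mu,\nu$ are concentrated on $V$, then*
$$
\hat{\mathcal S}_p(\mu,\nu)^p=\sum_{e\in E}\beta_e\,|\mu(\gamma_e)-\nu(\gamma_e)|^p,\qquad\beta_e:=\int_{a_e}^{a_e+w_e}t^{1-p}\,\mathrm dt,
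$$
*where $a_e:=1+\lambda(\gamma_e)$. Explicitly, $\beta_e=\log(1+w_e/a_e)$ for $p=2$, and $\beta_e=\big((a_e+w_e)^{2-p}-a_e^{2-p}\big)/(2-p)$ for $p\neq2$.*

See Appendix §A.3 for the proof.

## 4. Properties of Regularized Sobolev IPM

**Comparison with the Sobolev IPM.** Equivalent norms have comparable unit balls, so Theorem 3.2 passes to the two metrics.

**Theorem 4.1** (Comparison). *For $1<p<\infty$,*
$$
c_1(p')\,\mathcal S_p\le(1+\ell)^{-1/p'}\,\mathcal S_p\le\hat{\mathcal S}_p\le c_2(p')\,\mathcal S_p.
$$
*For $p=1$, we have $\mathcal S_1\le\hat{\mathcal S}_1\le(1+\ell)\,\mathcal S_1$.*

See Appendix §A.4 for the proof.

**Remark 4.2** (The exponent in the constants). Theorem 4.2 of Le et al. (2025a) states this comparison with the constants of their Theorem 3.2. Those constants have to be evaluated at $p'$, the exponent of the critics. If they are evaluated at $p$, each of the two inequalities can fail (Appendix §C). The conclusion that the two IPMs are equivalent is unaffected.

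## 5. Related Works

Here we compare our argument with the original one and credit the ideas it uses.

Le et al. (2025a, §A.1) expand $\|f\|_{L^p}^p$ as an iterated integral, normalize $\lambda$, apply Jensen's inequality inside, exchange the integrals, and identify the weight in the result. A second chain of estimates, through the auxiliary weight $1+\ell^{\,p-1}m$, gives their lower bound. We take the norm of (3) directly, so the weight is present from the start as $m(y)=\|\mathbf 1_{\Lambda(y)}\|_{L^p}^p$. The second chain reduces to $\hat w\le1+\ell$, and this also improves the constant. To compare the IPMs, they introduce a further family of metrics and compute its closed form. Our §A.4 needs neither step.

The original proof is itself elementary, and (1) is commonly proved from the theorems of Tonelli and Hölder. The gain is therefore in length, in transparency and in the constants, rather than in weaker prerequisites.

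Writing a function as a superposition of indicators and applying Minkowski's inequality is a classical device. With level sets in place of $\Lambda(y)$, it is the standard passage from isoperimetric to Sobolev inequalities, associated with Federer and Fleming (1960) and Maz'ya. It also settles the $L^1\to L^q$ case of the weighted Hardy inequality on the half-line (see Maz'ya, 2011). We claim only its application to the present theorem.

General Hardy inequalities on trees are studied by Evans, Harris and Pick (1995), López-García and Ojea (2021), and Kanjilal (2026). We use none of their results.

Formulas that integrate subtree masses appear in Evans and Matsen (2012), and in Le et al. (2022) for Sobolev transport. The duality in §A.2 and the edge computation in §A.3 follow Le et al. (2022; 2025a). What we add there is the check that the extremal critic is admissible, which is where atoms matter.

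Among later works, Tran et al. (2026) apply the regularized IPM to tree-sliced distances. Le et al. (2025b) prove an Orlicz-space equivalence for the length measure. It has the weight $1+m/\ell$ and the constants $1/2$ and $1+\ell$, so it is a different statement from Theorem 3.2.

## 6. Conclusion

Both facts behind the regularized Sobolev IPM come from the superposition (3). Taking its norm gives the equivalence theorem, and integrating it against $\mu-\nu$ gives the closed form. For large $\ell$, the ratio of the two equivalence constants falls from order $\ell^{\,2-1/p}$ to at most $1+\ell$. We have not tried to optimize the upper constant.

---

# Supplement

Appendix §A proves the theorems. Appendix §B verifies routine facts about the setting, and Appendix §C gives the examples concerning the constants.

## A. Proofs

### A.1. Proof for Theorem 3.2

*Proof.* We have $\|\mathbf 1_{\Lambda(y)}\|_{L^p}=m(y)^{1/p}$. Apply the triangle inequality (1) to (3), and then use (2):
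$$
\|f\|_{L^p}\le\int_{\mathbb G}m^{1/p}\,|f'|\,\mathrm d\lambda\le\Big(\ell^{\,p-1}\int_{\mathbb G}m\,|f'|^p\,\mathrm d\lambda\Big)^{1/p}.
$$
Taking $p$-th powers and adding $\|f'\|_{L^p}^p$ gives $\|f\|_{W^{1,p}}^p\le\max(1,\ell^{\,p-1})\,\|f'\|_{L^p_{\hat w}}^p$.

Conversely, $\hat w\le1+\ell$ gives $\|f'\|_{L^p_{\hat w}}^p\le(1+\ell)\,\|f\|_{W^{1,p}}^p$.

Finally, $\kappa:=\min(1,\ell^{\,p-1})$ satisfies $\kappa+\kappa\ell\le1+\ell^{\,p}$, which says that $c_1(p)^p\le(1+\ell)^{-1}$. ∎

The only property of the graph used here is that $(x,y)\mapsto\mathbf 1_{\Lambda(y)}(x)$ is Borel. The proof therefore also applies when shortest paths are not unique and ties are broken in a Borel way.

### A.2. Proof for Theorem 3.4

*Proof.* Put $\Delta(y):=\mu(\Lambda(y))-\nu(\Lambda(y))$ and $g:=\mathbf 1_{\mathbb G\setminus A}\,\Delta/\hat w$. The right side of (5) is $\|g\|_{L^p_{\hat w}}^p$.

For $f\in W_0^{1,p'}(\mathbb G,\lambda)$, the derivative $f'$ is integrable, and it vanishes on $A$ by Lemma B.1. Integrating (3) with Fubini's theorem gives
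$$
\int_{\mathbb G}f\,\mathrm d(\mu-\nu)=\int_{\mathbb G}f'\Delta\,\mathrm d\lambda=\int_{\mathbb G}f'g\,\hat w\,\mathrm d\lambda.
$$
By Hölder's inequality for the measure $\hat w\lambda$, the absolute value is at most $\|f'\|_{L^{p'}_{\hat w}}\|g\|_{L^p_{\hat w}}$. Hence $\hat{\mathcal S}_p(\mu,\nu)\le\|g\|_{L^p_{\hat w}}$, and we are done if $g=0$ a.e.

Otherwise, let $h:=\operatorname{sgn}(g)|g|^{p-1}$, read as $\operatorname{sgn}(g)$ when $p=1$. This function is bounded and vanishes on $A$, so by Lemma B.1 it is the derivative of a critic. It gives equality in Hölder's inequality. Dividing that critic by $\|h\|_{L^{p'}_{\hat w}}>0$ proves (5).

If continuity is not required, use the same argument with $g:=\Delta/\hat w$. Lemma B.1 is then unnecessary: $\Delta(z_0)=0$ gives $h(z_0)=0$, so $x\mapsto\int_{[z_0,x]}h\,\mathrm d\lambda$ vanishes at $z_0$ and is a critic. ∎

### A.3. Proof for Theorem 3.5

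*Proof.* The length measure has no atoms, so (5) is a sum of integrals over the interiors of the edges. Let $v$ be the endpoint of $e$ farther from $z_0$, and let $y\in e$ lie at length $s\in(0,w_e)$ from $v$. By (6) below, $\Lambda(y)$ is the union of $\gamma_e$ and the segment from $y$ to $v$, and these two sets meet only at $v$. Therefore $\Delta(y)=\mu(\gamma_e)-\nu(\gamma_e)$ and $\hat w(y)=a_e+s$. Integrating over $s$ gives the term indexed by $e$. ∎

### A.4. Proof for Theorem 4.1

*Proof.* Suppose that $a\|f'\|_{L^{p'}_{\hat w}}\le\|f\|_{W^{1,p'}}\le b\|f'\|_{L^{p'}_{\hat w}}$ for all critics, with $a,b>0$. The unit balls $\mathcal B$ and $\hat{\mathcal B}$ defining $\mathcal S_p$ and $\hat{\mathcal S}_p$ then satisfy $a\mathcal B\subseteq\hat{\mathcal B}\subseteq b\mathcal B$. Hence $a\,\mathcal S_p\le\hat{\mathcal S}_p\le b\,\mathcal S_p$.

For $p>1$, Theorem 3.2 at the exponent $p'$ supplies $a$ and $b$. For $p=1$, we have $\|f'\|_{L^\infty_{\hat w}}=\|f'\|_{L^\infty}$, and (3) gives $|f|\le\ell\,\|f'\|_{L^\infty}$. So we may take $a=1$ and $b=1+\ell$. ∎

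## B. Reviews

For completeness, we verify the facts about the setting that were used above. Write $d(x)$ for the graph distance from $z_0$ to $x$, and $\langle u,x\rangle$ for the segment from $u$ to $x$.

**Paths along an edge.** Let $e=\langle u,v\rangle$ with $d(u)\le d(v)$. The point of $e$ at length $s$ from $u$ has distance $\min(d(u)+s,\ d(v)+w_e-s)$ from the root. If $d(v)<d(u)+w_e$, the two terms agree for some $s\in(0,w_e)$, and that point has two shortest paths. Thus $d(v)=d(u)+w_e$, and
$$
[z_0,x]=[z_0,u]\cup\langle u,x\rangle\qquad\text{for all }x\in e,\tag{6}
$$
where the two pieces meet only at $u$.

**Measurability.** By (6), the set $\{(x,y):y\in[z_0,x]\}$ is the union, over the finitely many edges, of the closed sets $e\times[z_0,u]$ and $\{(x,y)\in e\times e:y\in\langle u,x\rangle\}$. It is therefore Borel.

**Lemma B.1** (Admissible derivatives). *Let $h\in L^1(\mathbb G,\lambda)$ and $F(x):=\int_{[z_0,x]}h\,\mathrm d\lambda$. Then $F$ is continuous with $F(z_0)=0$ if and only if $h=0$ on $A$.*

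*Proof.* We have $F(z_0)=h(z_0)\lambda(\{z_0\})$. On an edge as in (6), $F-F(u)$ is the distribution function of the finite signed measure $h\lambda$ restricted to $e\setminus\{u\}$. It is continuous on $e$ exactly when $h(x)\lambda(\{x\})=0$ for all $x\in e\setminus\{u\}$. These sets cover $\mathbb G\setminus\{z_0\}$, and a function on $\mathbb G$ is continuous exactly when it is continuous on each closed edge. ∎

## C. Further Results and Discussions

In the examples below, $\mathbb G=[0,\ell]$, $z_0=0$, and $\lambda$ is Lebesgue measure. Thus $\hat w(x)=1+\ell-x$.

**Optimality of the lower constant in (4).** For $0<\varepsilon<\ell/2$, let $f(x):=\max(0,\varepsilon-|x-\varepsilon|)$. Then
$$
\|f\|_{W^{1,p}}^p\le2\varepsilon(1+\varepsilon^p),\qquad\|f'\|_{L^p_{\hat w}}^p\ge2\varepsilon(1+\ell-2\varepsilon).
$$
Letting $\varepsilon\to0$ shows that $(1+\ell)^{-1/p}$ cannot be increased, for any $\ell$ and any $1\le p<\infty$.

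**The bound $\hat{\mathcal S}_p\le c_2(p)\,\mathcal S_p$ can fail.** Take $p=1$, $\ell=2$, $\mu=\delta_2$ and $\nu=\delta_0$. Formula (5) gives $\hat{\mathcal S}_1(\mu,\nu)=2$. Every critic for $\mathcal S_1$ has $f(0)=0$ and $|f(2)|\le1$, so $\mathcal S_1(\mu,\nu)\le1$. But $c_2(1)=1$.

**The bound $c_1(p)\,\mathcal S_p\le\hat{\mathcal S}_p$ can fail.** Take $p>2$, $\ell=1$, $\mu=\delta_\varepsilon$ and $\nu=\delta_0$. Formula (5) and the normalized critic $\min(x,\varepsilon)$ give, respectively,
$$
\hat{\mathcal S}_p(\mu,\nu)\le\varepsilon^{1/p}(2-\varepsilon)^{-1/p'},\qquad\mathcal S_p(\mu,\nu)\ge\varepsilon^{1/p}(1+\varepsilon^{p'-1})^{-1/p'}.
$$
Hence $\limsup_{\varepsilon\to0}\hat{\mathcal S}_p/\mathcal S_p\le2^{-1/p'}<2^{-1/p}=c_1(p)$.
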